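\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\T}{^{\mathsf T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cA}{\mathcal A}

\title{On the dimension effect of semi-supervised discriminant analysis\\ for two normal classes with unknown covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We find the optimal misclassification rate for partly labelled normal data when the common covariance matrix is unknown and the dimension is proportional to the sample size. We assume two equally likely classes with a known midpoint, covariance eigenvalues bounded away from zero and infinity, and convergence of the spectrum and of the spectral weights of the mean. For every label fraction in $(0,1)$ outside a countable set, the error of the best rotation invariant classifier converges to $\Phi(-\sqrt\gamma)$, where $\gamma$ solves an explicit scalar minimization problem. This is also the limiting minimax error of all classifiers over rotations of the parameters. A single classifier, which uses no population quantities but takes exponential time, attains the limit in $L^1$ over the label fraction. The limit can jump as the label fraction grows. The proof includes a formula for the mutual information of a binary signal observed through a tilted Haar matrix, with no high temperature condition.
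\end{abstract}

\tableofcontents

\section{Introduction}

A discriminant rule has to learn a mean difference and a covariance matrix, and both are costly when the dimension $p$ is comparable to the sample size $n$. Wang and Jiang (2018) measured the two costs. For balanced classes at Mahalanobis distance $\Delta$ and $p/n\to y<1$, the error of linear discriminant analysis (LDA) tends to
\begin{equation}\label{lda}
\Phi\Big(-\frac{\Delta^2}{2\sqrt{\Delta^2+4y}}\sqrt{1-y}\Big).
\end{equation}
They also found the limit for regularized LDA (RLDA) with a general covariance and a deterministic mean. These formulas describe particular rules on fully labelled data. We ask how much of the dimension effect is forced on every rule, and how the answer changes when only a fraction of the observations carry labels.

Earlier work treats parts of this question. With full labels, Dobriban and Wager (2018) analysed RLDA under random effects, and Lolas (2020) optimized over eigenvalue shrinkage rules. Lu, Goodhill and Hu (2026) attain the best spectral filter adaptively in regression. These results concern a prescribed family of rules. With missing labels, Lelarge and Miolane (2019) found the optimal error over all rules when the covariance is a known multiple of the identity. Zhang and Mondelli (2024) treat rank one estimation under a general known covariance. Davis, D\'iaz and Wang (2021) obtained rates for clustering with an unknown covariance.

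Two difficulties stand in the way of an exact limit. An unknown covariance brings of order $p^2$ nuisance parameters, while the labels carry information of order $n$ only. Moreover, after the nuisance is removed, the labels interact through a rotation invariant matrix whose entries are dependent. For models of this kind the replica method gives predictions (Takeda, Uda and Kabashima, 2006; Kabashima, 2008; Barbier et al., 2023). The proofs known to us need a design with a factor that has independent entries (Barbier et al., 2018) or a high temperature condition (Li et al., 2024).

We consider two equally likely normal classes with a known midpoint, under conditions (C1)--(C3) below, which are essentially those of Wang and Jiang. The contributions are as follows.
\begin{itemize}
\item We compute the effect of the unknown covariance. To first order, all information about the labels is described by one explicit function $\rho$ of the sample eigenvalue (Theorem \ref{t1}).
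\item We compute the effect of the missing labels. We prove a variational formula for the rotation invariant model that arises, at every signal strength (Theorem \ref{t2}).
\item We combine the two to obtain the limiting error of the best rotation invariant classifier, for all label fractions in $(0,1)$ outside a countable set (Theorem \ref{t3}). An explicit exponential time classifier attains it adaptively, in $L^1$ over the label fraction (Theorem \ref{t4}).
\item We show that the optimal error can be discontinuous in the label fraction (Proposition \ref{jump}).
\end{itemize}

Several ideas are borrowed. The proof of Theorem \ref{t1} uses the Dirichlet form behind the eigenvector flow of Bourgade and Yau (2017). Its limit is the reversed relative entropy that appears in sum rules (Gamboa, Nagel and Rouault, 2016). The proof of Theorem \ref{t2} is a relative of the adaptive interpolation of Barbier and Macris (2019), but it keeps the matrix model fixed and replaces the labels, one at a time, by normal variables. It uses the single crossing property of Guo et al.\ (2011), the projection argument of Diaconis and Freedman (1984), decorrelation by side information (Montanari, 2008), and concentration at a contact point (Mourrat, 2021). The resulting stationarity equations are of the expectation consistent type of Opper and Winther (2005).

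Section 2 studies the two effects separately and Section 3 combines them. Section 4 gives examples. Proofs are in the Appendix.

\section{Semi-supervised Discriminant Analysis}

Put the midpoint of the two class means at the origin. We observe
\[
X_i=s_i\theta+\Sigma^{1/2}g_i,\qquad i=1,\dots,n,
\]
where the labels $s_i$ are uniform on $\{-1,1\}$, $g_i\sim N(0,I_p)$, and all are independent. Each label is disclosed independently with probability $\eta$. Write $T_i=s_i$ if it is disclosed and $T_i=0$ otherwise. A classifier predicts $s_1$ from $X_1,\dots,X_n$ and $T_2,\dots,T_n$. Its error $R_n(\delta,\eta)$ is averaged over all the data.

A possibly randomized classifier is \emph{rotation invariant} if the law of its output is unchanged when one orthogonal matrix is applied to all the $X_i$. Examples include LDA, RLDA, eigenvalue shrinkage rules, support vector machines and graph methods based on Euclidean distance. Define
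\[
R_n^*(\eta)=\inf\{R_n(\delta,\eta):\ \delta\text{ is rotation invariant}\}.
\]
The infimum is taken at the true $(\theta,\Sigma)$, so it allows oracle tuning. Applying a Haar rotation to the data makes any classifier invariant. Hence $R_n^*(\eta)$ is also the minimax error of \emph{all} classifiers over $\{(Q\theta,Q\Sigma Q\T):Q\text{ orthogonal}\}$.

An invariant classifier sees $X=(X_1,\dots,X_n)$ only through the Gram matrix
\[
K=X\T X/n=O\T\mathrm{diag}(x_1,\dots,x_n)\,O,\qquad x_1\ge\dots\ge x_n.
\]
We choose $O$ uniformly among the orthogonal matrices that diagonalize $K$ in this way. Let $(\lambda_i,v_i)$ be the eigenpairs of $\Sigma$. We assume the following.
\begin{enumerate}
\item[(C1)] $p/n\to y\in(0,\infty)$.
\item[(C2)] The $\lambda_i$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.
\item[(C3)] $\sum_i\lambda_i^{-1}(v_i\T\theta)^2\delta_{\lambda_i}$ converges weakly to $\kappa G$, where $G$ is a probability measure and $\kappa=\Delta^2/4\in(0,\infty)$.
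\end{enumerate}
The function $h_1$ of Wang and Jiang is $h_1(u)=\int t/(t+u)\,dG(t)$. Below, $g$ is a standard normal variable or vector, $I(\cdot\,;\cdot)$ is mutual information, and logarithms are natural.

\subsection{Effect of the unknown covariance matrix}

Let $\mu$ be the limiting spectral distribution of $K$. For $\operatorname{Im}z>0$, its Stieltjes transform $m(z)$ is the unique solution in the upper half plane of
\begin{equation}\label{mp}
z=-\frac1m+y\int\frac{t}{1+tm}\,dH(t).
\end{equation}
The measure $\mu$ has mass $(1-y)_+$ at zero and density $\operatorname{Im}m(x)/\pi$ on $(0,\infty)$, where $m(x)=m(x+i0)$ (Silverstein and Choi, 1995). Where this density is positive, put
\begin{equation}\label{rho}
\rho(x)=\frac{1+\kappa\int|\zeta_x|^2\,dG}{|1+\kappa\int\zeta_x\,dG|^2},\qquad \zeta_x(t)=\frac{t\,m(x)}{1+t\,m(x)},
\end{equation}
and set $\rho(0)=1/(1+\kappa)$. By Lemma \ref{rmt}, $\rho(x)$ is the average squared coordinate of the label vector along the eigenvectors of $K$ with eigenvalue near $x$.

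\begin{thm}\label{t1}
Assume (C1)--(C3), and replace $s$ by a vector $u$ uniform on the sphere of radius $\sqrt n$. Then
\[
\frac1nI(u;K)\to D:=-\frac12\int\log\rho\,d\mu .
\]
\end{thm}

The number $D$ is the information already contained in these local averages. Thus the finer structure of the eigenvectors contributes only $o(n)$.

\subsection{Effect of the missing labels}

Theorem \ref{t1} suggests a model in which only such averages are informative. Fix finitely many $\pi_l,\rho_l>0$ with $\sum\pi_l=\sum\pi_l\rho_l=1$. Let $A$ be an $n\times n$ diagonal matrix with $n_l$ entries equal to $1/\rho_l$, where $n_l/n\to\pi_l$. The function
\[
L_A(w)=(\det A)^{1/2}\big(w\T Aw/|w|^2\big)^{-n/2}
\]
is the density of the direction of $N(0,A^{-1})$ relative to the uniform law. In the \emph{block model}, given $(s,T)$, we observe an orthogonal matrix $O$ with density $L_A(Os)$ relative to Haar measure. Define
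\begin{equation}\label{U}
\Lambda(v)=\frac12\int\log\Big(1-v+\frac v\rho\Big)d\mu,\qquad
U(\gamma)=\max_{0\le v\le1}\Big\{\Lambda(v)-\frac12\log(1+v\gamma)\Big\}.
\end{equation}
For the block model, $\int f(\rho)\,d\mu$ means $\sum_l\pi_lf(\rho_l)$.

\begin{thm}\label{t2}
In the block model, let the pairs $(s_i,T_i)$ be i.i.d., with $s_i$ uniform on $\{-1,1\}$ and $T_i$ any finite valued side information. Then
\[
\frac1nI(s;O\mid T)\to\min_{\gamma\ge0}\big\{I(s_1;\sqrt\gamma s_1+g\mid T_1)+U(\gamma)\big\}.
\]
\end{thm}

The $\rho_l$ may be arbitrarily far from one, and the function being minimized may have several local minima.

\section{Optimal Semi-supervised Classification}

\subsection{Dimension effect of the optimal classifier}

Let $i(\gamma)=\gamma-E\log\cosh(\gamma+\sqrt\gamma g)$ and $e(\gamma)=1-E\tanh(\gamma+\sqrt\gamma g)$. These are the mutual information and the minimum mean squared error of $s_1$ given $\sqrt\gamma s_1+g$. With $U$ defined by \eqref{rho} and \eqref{U}, put
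\[
f_\eta(\gamma)=(1-\eta)\,i(\gamma)+U(\gamma),\qquad\gamma\ge0.
\]

\begin{thm}\label{t3}
Assume (C1)--(C3).
\begin{enumerate}
\item[(i)] For every $\eta\in[0,1]$, $\ n^{-1}I(s;K\mid T)\to\min f_\eta$.
\item[(ii)] For $\eta\in(0,1)$, every minimizer $\gamma_\eta$ of $f_\eta$ lies in $[0,\kappa]$ and solves, for some $v\in(0,1)$,
\begin{equation}\label{fp}
(1-\eta)\,e(\gamma)=\frac v{1+v\gamma}=\int\frac{v\rho}{v+(1-v)\rho}\,d\mu .
\end{equation}
The minimizer is nondecreasing in $\eta$, and it is unique outside a countable set of $\eta$.
\item[(iii)] At every $\eta\in(0,1)$ where the minimizer is unique,
\[
R_n^*(\eta)\to\Phi\big(-\sqrt{\gamma_\eta}\big).
\]
\end{enumerate}
\end{thm}

With known parameters the limiting Bayes error is $\Phi(-\sqrt\kappa)$. The unavoidable dimension effect is therefore the reduction of $\kappa$ to $\gamma_\eta$. The population enters $f_\eta$ only through $U$, and the label fraction only through the first term.

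\subsection{An adaptive classifier}

The rule that attains $R_n^*$ depends on $(\theta,\Sigma)$. The following rule does not. Split the ordered eigenvectors of $K$ into $\lfloor\sqrt n\rfloor$ consecutive groups whose sizes $n_l$ differ by at most one. Let $P_l$ be the projection on the $l$th group. Give each labelling $s'\in\{-1,1\}^n$ the weight
\[
W(s')=\prod_l|P_ls'|^{-(n_l-2)}.
\]
The classifier $\hat\delta$ returns the sign of $\sum s_1'W(s')$, where the sum runs over the labellings that agree with the disclosed labels among $s_2,\dots,s_n$.

\begin{thm}\label{t4}
Under (C1)--(C3),
\[
\int_0^1\big|R_n(\hat\delta,\eta)-\Phi(-\sqrt{\gamma_\eta})\big|\,d\eta\to0 .
\]
Let $\hat\delta_\epsilon$ draw $u$ uniformly from $[1-\epsilon,1]$, keep each disclosed label with probability $u$, and then apply $\hat\delta$. At every $\eta\in(0,1)$ where the minimizer of $f_\eta$ is unique,
\[
\lim_{\epsilon\downarrow0}\lim_{n\to\infty}R_n(\hat\delta_\epsilon,\eta)=\Phi(-\sqrt{\gamma_\eta}).
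\]
\end{thm}

\begin{rem}
The sum defining $\hat\delta$ has exponentially many terms. We do not claim that the limit can be attained in polynomial time. At $\eta=0$ and $\eta=1$ we prove the limit of the information only. If the midpoint is unknown, Theorem \ref{t3} still gives a minimax lower bound.
\end{rem}

\section{Examples}

\subsection{$\Sigma=I_p$}
Here $H=G=\delta_1$. On the bulk, \eqref{mp} gives $|1+1/m|^2=y$ and $|1/m|^2=x$. Then \eqref{rho} becomes $1/\rho(x)=1+\kappa-bx$ with $b=\kappa/(\kappa+y)$. Let $r$ be the common value in \eqref{fp}. The last expression there shows that $m(z)=-br$ at $z=(1/v+\kappa)/b$. Substituting in \eqref{mp} and using $1/r=1/v+\gamma$, we get
\[
\gamma=\frac{\kappa^2q}{y+\kappa q},\qquad q=1-(1-\eta)e(\gamma).
\]
This is the equation of Lelarge and Miolane (2019).

\subsection{Almost complete labels}
As $\eta\uparrow1$, \eqref{fp} gives $v\to0$ and $\gamma_\eta\to\int\rho^{-1}d\mu-1$. Let $y<1$. We have $\int_{x>0}\rho\,d\mu\le(\kappa+y)/(1+\kappa)$, so the Cauchy--Schwarz inequality gives
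\[
\int\frac{d\mu}\rho-1\ge(1-y)(1+\kappa)+\frac{y^2(1+\kappa)}{\kappa+y}-1=\frac{\kappa^2(1-y)}{\kappa+y}.
\]
The right side is the value of $\gamma$ in the LDA formula \eqref{lda}. In this sense LDA separates the zero eigenvalues of $K$ from the others and ignores all further variation of $\rho$.

\subsection{Mean parallel to an eigenvector}
Suppose that $\theta$ is an eigenvector of the total covariance $\Sigma+\theta\theta\T$, with eigenvalue $t_1$. Then $G$ is the point mass at $t_1/(1+\kappa)$.

\begin{prop}\label{jump}
Fix $H$, $y<1$ and $t_1>0$ with $y\int t^2(t-t_1)^{-2}dH(t)>1$, where the integral may be infinite. For all $\kappa$ in some nonempty open interval, the function $\eta\mapsto\Phi(-\sqrt{\gamma_\eta})$ has a jump in $(0,1)$.
\end{prop}

The condition holds if $t_1$ is an atom of $H$, or if $H$ has a density bounded below near $t_1$. An example is a point inside the AR(1) spectrum considered by Wang and Jiang. Across the jump, an arbitrarily small additional fraction of labels lowers the limiting error by a fixed amount.

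\section{Appendix}

Constants $C$ do not depend on $n$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. For a normal channel with signal to noise ratio $\gamma$ and arbitrary side information, we use the identities
\begin{equation}\label{immse}
\frac{dI}{d\gamma}=\frac12\,\mathrm{mmse},\qquad \frac{d\,\mathrm{mmse}}{d\gamma}=-E\|\mathrm{Cov}\|_F^2,
\end{equation}
where $\mathrm{Cov}$ is the posterior covariance and $\mathrm{mmse}=E\,\mathrm{tr}\,\mathrm{Cov}$. These and the innovations formula used below are standard (Guo et al., 2011; Liptser and Shiryaev, 2001).

\begin{lem}\label{rmt}
Assume (C1)--(C3), and let $s$ be any vector of length $\sqrt n$.
\begin{enumerate}
\item[(a)] The measures $\mu_n=n^{-1}\sum\delta_{x_i}$ and $\nu_n=n^{-1}\sum(Os)_i^2\delta_{x_i}$ converge weakly in probability to $\mu$ and to a probability measure $\nu$.
\item[(b)] The part of $\nu$ that is absolutely continuous with respect to $\mu$ has density $\rho$. Moreover $\rho\ge1/(1+\kappa)$, $\int\rho\,d\mu\le1$ and $2D=\KL(\mu\|\nu)$.
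\item[(c)] Let $D(t)$ be the value of $D$ for $(\theta,\Sigma-tI_p)$. Then $\limsup_{t\downarrow0}D(t)\le D$.
\item[(d)] For every $\epsilon>0$ there is a finite partition of $[0,\infty)$ into continuity sets $B_l$ of $\mu+\nu$ with $\pi_l=\mu(B_l)>0$, such that $\rho_l=\nu(B_l)/\pi_l$ satisfies $\sum_l\int_{B_l}|\log\rho_l-\log\rho|\,d\mu\le\epsilon$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The mean is a finite rank perturbation, so $\mu_n\to\mu$ by the Mar\v cenko--Pastur theorem. Rotate the columns of $X$ so that $s/\sqrt n$ is the first basis vector. The first column of $X/\sqrt n$ is then $b=\theta+\Sigma^{1/2}g/\sqrt n$. The other columns form an independent sample covariance matrix $S$. For $\lambda>0$, the Schur complement formula gives
\[
\int\frac{d\nu_n(x)}{x+\lambda}=\frac1{\lambda\{1+b\T(S+\lambda I)^{-1}b\}}.
\]
With $m=m(-\lambda)$, it is known that, in probability,
\[
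\frac1n\mathrm{tr}\,\Sigma(S+\lambda I)^{-1}\to\frac1{\lambda m}-1,\qquad
\theta\T(S+\lambda I)^{-1}\theta-\frac1\lambda\theta\T(I+m\Sigma)^{-1}\theta\to0 ;
\]
see El Karoui and K\"osters (2011) and the Appendix of Wang and Jiang (2018). The cross term vanishes, and the quadratic form in $g$ concentrates at the trace. Since $\|K\|=O_p(1)$, it follows that $\nu_n\to\nu$, where $\nu$ has Stieltjes transform
\begin{equation}\label{mnu}
m_\nu=m\Big/\Big(1+\kappa\int\frac{tm}{1+tm}\,dG(t)\Big).
\end{equation}

(b) Taking imaginary parts gives $\operatorname{Im}m_\nu(x)=\rho(x)\operatorname{Im}m(x)$ wherever $\operatorname{Im}m(x)>0$. If $y<1$, letting $z\uparrow0$ gives $\nu\{0\}=\mu\{0\}/(1+\kappa)$. The lower bound on $\rho$ is the Cauchy--Schwarz inequality in \eqref{rho}. The other claims follow.

(c) The shifted parameters satisfy (C1)--(C3), with limits that are continuous in $t$. Fix $x>0$ with $\operatorname{Im}m(x)>0$. The right side of \eqref{mp} is analytic and nonconstant near $m(x)$, and its shifted version converges to it locally uniformly. By Hurwitz's theorem, for small $t$ and $\epsilon$ the shifted equation at $z=x+i\epsilon$ has a root near $m(x)$. By uniqueness this root is $m_t(x+i\epsilon)$. Hence $m_t(x)\to m(x)$ and $\rho_t(x)\to\rho(x)$. The atom at zero has fixed mass, and $\rho_t(0)\to\rho(0)$. Now apply Fatou's lemma to $\int(C+\log\rho_t)\,d\mu_t$, whose integrand is nonnegative by (b).

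(d) Take nested finite partitions into continuity intervals that generate the Borel sets. By martingale convergence, the ratios $\nu(B)/\mu(B)$ tend to $\rho$, $\mu$-almost everywhere. Merge all $\mu$-null cells with the cell of least positive mass, whose mass tends to zero. The resulting step functions are at least $1/(1+\kappa)$ and have integral one. Their logarithms are therefore uniformly integrable.
\end{proof}

For the next lemma put $\beta=1/\rho-1$ and
\[
\Gamma(v)=\int\frac{\beta}{1+v\beta}\,d\mu\Big/\int\frac{1}{1+v\beta}\,d\mu,\qquad 0\le v\le1 .
\]

\begin{lem}\label{calc}
Suppose that $\rho\ge1/(1+\kappa)$ and $\int\rho\,d\mu\le1$. Let $E\xi^2=1$ and $E\xi^4<\infty$, and suppose that $\xi$ is not a function of $T$. Put $I(\gamma)=I(\xi;\sqrt\gamma\xi+g\mid T)$, and define $v(\gamma)$ by $2I'(\gamma)=v(\gamma)/\{1+\gamma v(\gamma)\}$.
\begin{enumerate}
\item[(a)] The function $v(\cdot)$ is nonincreasing, with values in $(0,1]$. For fixed $v_0>0$, the derivative of $\frac12\log(1+v_0\gamma)-I(\gamma)$ has the sign of $v_0-v(\gamma)$.
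\item[(b)] Let $P(\gamma)=I(\gamma)+\Lambda(v(\gamma))-\frac12\log\{1+\gamma v(\gamma)\}$. Then $\inf P=\min(I+U)$. The minimizers of $I+U$ lie in $[0,\kappa]$, and those with $v(\gamma)<1$ satisfy $\gamma=\Gamma(v(\gamma))$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) We have $1/v=1/\mathrm{mmse}-\gamma$. Linear estimation gives $\mathrm{mmse}\le1/(1+\gamma)$. By \eqref{immse} and Jensen's inequality, $(1/\mathrm{mmse})'\ge1$. The last claim holds because $v/(1+v\gamma)$ increases in $v$.

(b) The number $\Gamma(v)$ is a weighted mean of $\beta\le\kappa$. For $v'>v$, the ratio of weights $(1+v\beta)/(1+v'\beta)$ decreases in $\beta$. So $\Gamma$ is nonincreasing. It is continuous, and $\Gamma(1)\ge0$ because $\int\rho\,d\mu\le1$. Also $2\Lambda'(v)=\Gamma(v)/\{1+v\Gamma(v)\}$. Hence the $v$-derivative of the expression maximized in \eqref{U} has the sign of $\Gamma(v)-\gamma$.

Thus $P\le I+U$, with equality at the fixed points of $\gamma\mapsto\Gamma(v(\gamma))$. By the definition of $v(\gamma)$, $P'$ equals $v'(\gamma)\le0$ times that $v$-derivative. From any $\gamma$, move to the right if $\Gamma(v(\gamma))>\gamma$ and to the left if $\Gamma(v(\gamma))<\gamma$. We reach a fixed point, since $0\le\Gamma\le\kappa$, and $P$ does not increase on the way. This proves $\inf P=\min(I+U)$.

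At a minimizer of $I+U$ we therefore have $P=I+U$. So $v(\gamma)$ attains the maximum in \eqref{U}, which gives $\gamma=\Gamma(v(\gamma))$ if $v(\gamma)<1$. Finally, $U=0$ on $[\kappa,\infty)$ and $I$ is strictly increasing.
\end{proof}

The next three lemmas concern the block model with more general inputs. Fix $\sigma\in(0,1)$. A \emph{type} is one of the following laws of a pair $(T,\xi)$, with $g$ independent of the rest:
\begin{align*}
\tau_*&:\quad \xi=\sqrt{1-\sigma^2}\,s+\sigma g,\quad (s,T)\text{ as in Theorem \ref{t2}};\\
N_v&:\quad \xi=\sqrt{1-v}\,T+\sqrt v\,g,\quad T\sim N(0,1),\quad \sigma^2\le v\le1 .
\end{align*}
Every type has $E\xi^2=1$. Let $\phi_T$ be the density of $\xi$ given $T$, relative to $N(0,1)$. It is continuous. It is at most $e^{1/2}/\sigma$ for $\tau_*$ and at most $e^{T^2/2}/\sigma$ for $N_v$. Put $\phi_{T,q}(w)=E_g\phi_T(w+\sqrt{1-q}\,g)$ and
\[
\Psi_\tau(q)=E\big[(\phi_{T,q}\log\phi_{T,q})(\sqrt q\,g)\big],\qquad0\le q\le1 .
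\]
This function is continuous in $q$. It is the mean relative entropy from $N(0,1)$ of the law of $\sqrt q\,\xi+\sqrt{1-q}\,g$ given $T$. Hence, with $\gamma=q/(1-q)$,
\begin{equation}\label{psi}
\Psi_\tau(q)=\tfrac12\log(1+\gamma)-I(\xi;\sqrt\gamma\xi+g\mid T).
\end{equation}

A \emph{system} consists of $n$ independent pairs $(T_j,\xi_j)$ of given types, and a matrix $O$ with density $L_A(O\xi)$. Equivalently, we draw $z\sim N(0,A^{-1})$ and take $O$ uniform subject to $O\xi/|\xi|=z/|z|$. Let
\[
Z=\int L_A(O\xi')\,dP(\xi'\mid T),\qquad F=E\log Z .
\]
Thus $Z$ is the density of $O$ given $T$. We shall use
\begin{equation}\label{lip}
|\log L_A|\le Cn,\qquad|\log L_A(w)-\log L_A(w')|\le Cn\Big|\frac w{|w|}-\frac{w'}{|w'|}\Big| .
\end{equation}
Adding an observation $R=\sqrt r\,\xi_j+g$ to the side information raises $F$ by
\begin{equation}\label{side}
I(R;O\mid T)\in[0,r/2].
\end{equation}
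In particular, if coordinate $j$ has type $N_v$, then $F$ is $\frac12$-Lipschitz in $1/v$.

\begin{lem}\label{var}
Uniformly over systems, $\mathrm{Var}(\log Z)=O(n^{3/2})$.
\end{lem}

\begin{proof}
Let $\chi(w)=\min\{1,(4|w|/\sqrt n-1)_+\}$ and $\log\tilde L=\chi\cdot(\log L_A+Cn)-Cn$. Then $\tilde L\le L_A$, with equality for $|w|\ge\sqrt n/2$, and $\log\tilde L$ is $C\sqrt n$-Lipschitz. Define $\tilde Z$ from $\tilde L$. A posterior draw has the same law as $\xi$, and $P(|\xi|<\sqrt n/2)=O(1/n)$. So $Z/2\le\tilde Z\le Z$ except with probability $O(1/n)$. Hence $E(\log Z-\log\tilde Z)^2=O(n)$.

Given $(T,\xi,z)$, the matrix $O$ is uniform on two cosets of $SO(n-1)$. A reflection that fixes $z$ and commutes with $A$ exchanges the cosets and preserves $\tilde Z$. The function $\log\tilde Z$ is $Cn$-Lipschitz in $O$, and $SO(n-1)$ has Poincar\'e constant $O(1/n)$ (Meckes, 2019). The conditional variance is therefore $O(n)$.

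Let $M=E(\log\tilde Z\mid T,\xi,z)$. Multiplying $O$ by plane rotations shows that $M$ is $Cn$-Lipschitz in the directions of $\xi$ and $z$. Replacing $M$ by $\chi(\xi)\chi(z)M$ costs $O(n)$ in mean square. The new function is $C\sqrt n$-Lipschitz in all the underlying normal variables. So its variance given the discrete pairs $(s_j,T_j)$ of type $\tau_*$ is $O(n)$.

Its conditional mean is a symmetric function of these pairs. Changing $d$ pairs moves $\xi$, and a coupled draw $\xi'$, by at most $2\sqrt d$. It thus changes the conditional mean by at most $C\sqrt{nd}$. Two independent samples of the pairs can be matched by a permutation in all but $d$ places, with $Ed=O(\sqrt n)$. This last part of the variance is $O(n^{3/2})$.
\end{proof}

\begin{lem}\label{gauss}
If all coordinates have type $N_v$, then $F/n\to\Lambda(1)-\Lambda(v)$, uniformly in $v\in[\sigma^2,1]$.
\end{lem}

\begin{proof}
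Write $T=\sqrt{1-v}\,\xi+\sqrt v\,g$, with $g$ independent of $(\xi,O)$. Since $\xi$ is spherical, $O$ is Haar and independent of $OT$. Thus $F=I(T;O)$ is the relative entropy of $OT$ from $N(0,I_n)$.

Let $P^\circ=N(0,(1-v)A^{-1}+vI_n)$. We have $O\xi=|\xi|z/|z|$, so $E|O\xi-z|^2=o(n)$. By convexity, the relative entropy of $OT$ from $P^\circ$ is at most $E|O\xi-z|^2/(2v)=o(n)$. The log density of $P^\circ$ relative to $N(0,I_n)$ is quadratic. Its mean at $OT$ is $-\frac n2\sum_l\pi_l\log\{v+(1-v)\rho_l\}+o(n)$, because $\sum\pi_l\rho_l=1$. Adding the two terms gives the claim.
\end{proof}

Put $k=\lfloor n^{9/10}\rfloor$ and $a=n^{-1/100}$. Give the first $k$ coordinates type $N_{1/(1+r)}$, and the others types $\tau=(\tau_j)_{j>k}$. Denote the value of $F$ by $F(\tau,r)$. For $j>k$, the \emph{$j$th reference system} gives coordinate $j$ type $N_{1/(1+r)}$ as well. Denote its value by $F_j(\tau,r)$. A bar denotes the average over $r\in[h,h+a^4]$, as in $\bar F(\tau,h)$.

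In the reference system let $\cA=\{1,\dots,k,j\}$. We realize the side information on $\cA$ as $R_r=r\xi_\cA+B_r$, with $B$ a Brownian motion. Let $\langle\cdot\rangle_r$ be the posterior mean given $O$ and all side information. Put $\hat\xi_r=\langle\xi_\cA\rangle_r$ and $q_r=|\hat\xi_r|^2/(k+1)$. The law of this system is invariant under a joint rotation of $\xi_\cA$, $R$ and the columns of $O$ indexed by $\cA$. Such a rotation preserves $Z$ and $q_r$.

\begin{lem}\label{swap}
Uniformly in $\tau$, $j$ and $r,h\in[0,4a]$, we have $F(\tau,r)-F_j(\tau,r)=O(1)$ and
\[
\bar F(\tau,h)-\bar F_j(\tau,h)=\frac1{a^4}\int_h^{h+a^4}E\,\Psi_{\tau_j}(q_r\wedge1)\,dr+o(1).
\]
\end{lem}

\begin{proof}
In the system $\tau$, add an observation of $\xi_j$ with signal to noise ratio $r$. By \eqref{side}, this changes $F$ by $O(a)$. The new joint law has density $\phi(\xi_j)$, where $\phi=\phi_{T_j}$, relative to the reference system with an independent $T_j$. By Bayes' formula its $Z$ is the reference $Z$ multiplied by $\langle\phi(\xi_j)\rangle_r/E\{\phi(\xi_j)\mid R_r,T_j\}$. Under the new law, the logarithm of the denominator has mean $\Psi_{\tau_j}(r/(1+r))=O(a)$. Hence, with expectations in the reference system,
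\begin{equation}\label{inc}
F(\tau,r)-F_j(\tau,r)=E\big[\{\phi^\circ(\xi_j)-1\}\log Z\big]+E\big[\langle\phi(\xi_j)\rangle_r\log\langle\phi(\xi_j)\rangle_r\big]+O(a),
\end{equation}
where $\phi^\circ=E_{T_j}\phi_{T_j}$ is bounded.

Let $u,u'$ be independent uniform unit vectors in $\mathbb R^\cA$. By invariance, $\phi^\circ(\xi_j)$ may be replaced in the first term by $E_u\phi^\circ(u\T\xi_\cA)$. Let $c_l$ be the orthonormal Hermite coefficients of $\phi^\circ$. Then $c_0=1$, and $c_2=0$ because every type has second moment one. Odd moments of $u\T u'$ vanish, so
\[
E\{E_u\phi^\circ(u\T\xi_\cA)-1\}^2=\sum_{l\ge4}c_l^2\,E(u\T u')^l\le C/k^2 .
\]
By Lemma \ref{var}, the first term of \eqref{inc} is $O(n^{3/4}/k)=o(1)$. The second lies between $0$ and $E\log\sup\phi\le C$. This proves the first claim.

Now take $r$ uniform on $[h,h+a^4]$. By \eqref{immse}, the posterior covariance of $\xi_\cA$ satisfies $E\|\mathrm{Cov}\|_F^2\le(k+1)/a^4=o(k^2)$. Let $\xi^1,\xi^2$ be independent posterior draws of $\xi_\cA$. Then $(\xi^1-\hat\xi_r)\T(\xi^2-\hat\xi_r)$ and $(\xi^1-\hat\xi_r)\T\hat\xi_r$ are $o_p(k)$, and $|\xi^1|^2/k\to1$ in probability. Put $q=q_r\wedge1$. Conditionally on everything except $u$, the vector $(u\T\xi^1,u\T\xi^2,u\T\hat\xi_r)$ is therefore asymptotically distributed as
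\[
\big(\sqrt q\,g+\sqrt{1-q}\,g',\ \sqrt q\,g+\sqrt{1-q}\,g'',\ \sqrt q\,g\big).
\]
Fix $T_j$. Since $\phi$ is bounded and continuous,
\[
E\big\{\langle\phi(u\T\xi_\cA)\rangle_r-\phi_{T_j,q}(u\T\hat\xi_r)\big\}^2
=E\prod_{i=1}^2\big\{\phi(u\T\xi^i)-\phi_{T_j,q}(u\T\hat\xi_r)\big\}\to0 .
\]
By invariance, $\xi_j$ may be replaced by $u\T\xi_\cA$ in the second term of \eqref{inc}. Dominated convergence in $T_j$ shows that this term is $E\Psi_{\tau_j}(q)+o(1)$. The argument applies along any sequence of systems in which $\tau_j=\tau_*$, or $\tau_j=N_{v_n}$ with $v_n$ convergent. This gives uniformity.
\end{proof}

\subsection{Proof of Theorem \ref{t1}}

Multiply $X$ on the left by an independent Haar matrix $Q$. This leaves $K$ unchanged and gives $I(u;X)=I(u;K)$. Let $f(X\mid u)$ be the resulting density, and let $f(X)$ be its average over $u$. By rotational symmetry on both sides,
\[
f(X\mid u)/f(X)=L(Ou),
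\]
where $L$ depends on the eigenvalues and has mean one on the sphere. The eigenvalues are independent of $u$. Given them and $u$, the matrix $O$ has density $L(Ou)$. Thus $D_n:=I(u;K)=E\log L(Ou)$, and this mean is the same for each fixed $u$.

As a function of $u$ on the sphere, $f(X\mid u)$ is a positive mixture of the functions $\exp(u\T X\T Q\Sigma^{-1}\theta)$. So $\log L$ is $C\|X\|$-Lipschitz, and $|\log L|\le C\sqrt n\|X\|$.

For the lower bound, take a partition from Lemma \ref{rmt}(d), and put $A_{ii}=1/\rho_l$ when $x_i\in B_l$. By Lemma \ref{rmt}(a), $(Ou)\T A(Ou)/n\to1$ in probability. Hence
\begin{equation}\label{low}
D_n\ge E\log L_A(Ou)=-\frac n2\sum_l\pi_l\log\rho_l+o(n)\ge n(D-\epsilon)+o(n).
\end{equation}
The upper bound takes three steps.

\emph{Step 1: a bound on the Fisher information.} Let $D_n(t)$ correspond to $\Sigma-tI_p$, for small $t\ge0$. Lowering $t$ amounts to adding white noise to $X$. By de Bruijn's identity,
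\[
D_n'(t)=\tfrac12E\big\|\nabla_X\log\{f_t(X\mid u)/f_t(X)\}\big\|_F^2 .
\]
Revealing $Q$ shows that $D_n(t)\le\frac n2\theta\T(\Sigma-tI)^{-1}\theta\le Cn$. For small $\delta>0$ there is thus $t_n\in[0,\delta]$ with $D_n'(t_n)\le Cn/\delta$. Also $D_n\le D_n(t_n)$. Pass to any subsequence with $t_n\to t$. By Lemma \ref{rmt}(c), it suffices to prove $\limsup D_n(t_n)/n\le D(t)$. From now on all symbols refer to the shifted model.

\emph{Step 2: rotations of nearby eigenvectors.} Write $X=\sum_i\sqrt{nx_i}\,\ell_io_i\T$, where the $o_i\T$ are the rows of $O$ and $\ell_i=0$ for $i>p$. Put $\Theta_{ij}=\ell_i\T(\nabla_X\log L)\,o_j$. Invariance under left rotations gives $\sqrt{x_j}\,\Theta_{ij}=\sqrt{x_i}\,\Theta_{ji}$. Let $\mathcal D_{ij}=w_i\partial_j-w_j\partial_i$ act on $w=Ou$. Rotating $u$ is equivalent to rotating $X$ on the right, so
\[
|\mathcal D_{ij}\log L|=\sqrt n\,|\sqrt{x_i}\,\Theta_{ij}-\sqrt{x_j}\,\Theta_{ji}|=\sqrt n\,|\sqrt{x_i}-\sqrt{x_j}|\,|\Theta_{ij}+\Theta_{ji}| .
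\]

Choose $C$ such that $\|K\|\le C$ with probability tending to one. Partition $[0,C]$ into $O(1/\epsilon)$ continuity intervals of $\mu+\nu$, on each of which $\sqrt x$ varies by at most $\epsilon$. Call a cell good if its $\mu$-mass exceeds $\epsilon^{3/2}$. With probability tending to one, $\|K\|\le C$, each good cell $B_l$ contains $n_l\ge\epsilon^{3/2}n$ eigenvalues, and only $d\le C\sqrt\epsilon\,n$ eigenvalues lie elsewhere. This event depends on the eigenvalues alone. Its complement contributes $o(n)$ to $E\log L$, and we restrict the expectations below to it.

Let $\bar L$ be the average of $L$ over rotations of the coordinates within each good cell. On the unit sphere of $\mathbb R^N$, a density $f$ satisfies
\[
\int f\log f\le\frac1{2(N-2)}\int f\sum_{i<j}(\mathcal D_{ij}\log f)^2,
\]
and this inequality tensorizes (Bakry, Gentil and Ledoux, 2014). Apply it conditionally on the norms of the good blocks and on the other coordinates. With Step 1, we obtain
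\begin{equation}\label{lsi}
E\log(L/\bar L)\le\frac{C\epsilon^2n}{\epsilon^{3/2}n}\,E\|\nabla_X\log L\|_F^2\le\frac{C\sqrt\epsilon}{\delta}\,n .
\end{equation}

\emph{Step 3: the averaged density.} Extend $\bar L$ to be constant on rays, so that it has mean one under $N(0,I_n)$. Fix $w$ with $|w|^2=n$, and let $r_l$ be the mean of $w_i^2$ over the good cell $B_l$. Let $Y$ have independent coordinates, distributed as $N(0,r_l)$ in that cell and as $N(w_i,1)$ outside the good cells. The relative entropy of $Y$ from $N(0,I_n)$ is $d/2-\frac12\sum n_l\log r_l$. This bounds $E\log\bar L(Y)$ from above.

The mean squared distance from $Y$ to the orbit of $w$ under the block rotations is at most $d+O_\epsilon(1)$. The function $\log\bar L$ is constant on that orbit and $C\sqrt n$-Lipschitz on the sphere. Hence, for large $n$,
\[
\log\bar L(w)\le-\frac12\sum_{\rm good}n_l\log r_l+C\epsilon^{1/4}n .
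\]
At $w=Ou$ we have $r_l\to\nu(B_l)/\mu(B_l)$ in probability, and $|\log\bar L|\le Cn$. Jensen's inequality then gives
\[
\limsup\frac1nE\log\bar L\le-\frac12\int_{\rm good}\log\rho\,d\mu+C\epsilon^{1/4}.
\]
Add \eqref{lsi} and let $\epsilon\to0$. \qed

\subsection{Proof of Theorem \ref{t2}}

We have $I(s;O\mid T)=n\Lambda(1)-F^{\rm bin}+o(n)$, where $F^{\rm bin}=E\log Z$ for the binary input $s$.

\emph{Step 1: smoothing.} Put $\xi_j=g_j$ for $j\le k$, and $\xi_j=\sqrt{1-\sigma^2}s_j+\sigma g_j$ for $j>k$. This system has value $F(\tau_*,0)$, where $\tau_*$ also denotes the constant assignment. Consider the event $\{\sum_{j\le k}g_j^2\le\sigma^2n,\ |g|^2\le2n\}$. On it $|\xi-s|\le C\sigma\sqrt n$. Its prior probability tends to one, and hence its posterior probability tends to one in probability.

We may therefore restrict the integral defining $Z$ to this event, at the cost of a factor of at most two with probability tending to one. The matrices $O$ for the inputs $s$ and $\xi$ can be coupled by a plane rotation, and they are then within $C\sigma$ in operator norm on the event. By \eqref{lip},
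\begin{equation}\label{smooth}
|F^{\rm bin}-F(\tau_*,0)|\le C\sigma n+o(n),
\end{equation}
where $C$ does not depend on $\sigma$. By \eqref{side}, $\bar F(\tau_*,2a)=F(\tau_*,0)+o(n)$.

Apply Lemma \ref{calc} to $\tau_*$, with $\kappa=\max_l1/\rho_l$, and write $I_\sigma$ for its function $I$. Revealing $s$ shows that $v(\gamma)\ge\sigma^2$. Regard $v$ as a continuous function $v[q]$ of $q=\gamma/(1+\gamma)\in[0,1]$, and let $V$ be its range. For $v\in V$ put
\[
c(v)=\min_{0\le q\le1}\{\Psi_{\tau_*}(q)-\Psi_{N_v}(q)\}.
\]
By \eqref{psi} and Lemma \ref{calc}(a), the continuous function
\begin{equation}\label{gap}
\Psi_{\tau_*}(q)-\Psi_{N_v}(q)-c(v)\ge0
\end{equation}
on $[0,1]\times V$ vanishes exactly when $v=v[q]$. By Lemma \ref{calc}(b),
\[
\mathcal F:=\max_{v\in V}\{\Lambda(1)-\Lambda(v)+c(v)\}=\Lambda(1)-\min(I_\sigma+U).
\]
We show that $\bar F(\tau_*,2a)/n\to\mathcal F$.

\emph{Step 2: lower bound.} Fix $v\in V$, and replace the types $\tau_*$ by $N_v$ one at a time. At each step the two systems have the same reference system. By Lemma \ref{swap} and \eqref{gap}, the old value of $\bar F$ minus the new one is at least $c(v)-o(1)$. By \eqref{side} and Lemma \ref{gauss}, the final value is $n\{\Lambda(1)-\Lambda(v)\}+o(n)$. Hence $\liminf\bar F(\tau_*,2a)/n\ge\mathcal F$.

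\emph{Step 3: concentration at a maximizer.} Fix $\delta>0$. Give the type $N_v$, $v\in V$, the reward $c(v)$, and give $\tau_*$ the reward $-\delta$. Let $(\tau,h)$ maximize
\begin{equation}\label{obj}
\bar F(\tau,h)+\sum_{j>k}\mathrm{reward}(\tau_j)-k(h-2a)^2/a^2
\end{equation}
over these types and over $h\in[a,3a]$. Since $\bar F$ is $(k/2)$-Lipschitz in $h$, we have $|h-2a|\le a^2/2$. Put $q^*=4(h-2a)/a^2$. By maximality,
\begin{equation}\label{touch}
\bar F(\tau,h\pm a^3)-\bar F(\tau,h)\le\tfrac12ka^3(\pm q^*+2a).
\end{equation}
By Lemma \ref{swap}, the same holds for every $\bar F_j$, up to an error $O(1)=o(ka^3)$.

Fix $j$ and work in its reference system. Let $Z_r$ be the value of $Z$ at level $r$. The innovations formula gives
\begin{equation}\label{ito}
d\log Z_r=\Big(\hat\xi_r-\frac{R_r}{1+r}\Big)\T d\tilde B_r+\frac12\Big|\hat\xi_r-\frac{R_r}{1+r}\Big|^2dr,
\end{equation}
where $\tilde B$ is a Brownian motion. Here $E|R_r|^2=O(ka)$. Thus $\partial_rF_j=\frac12(k+1)\{Eq_r+o(1)\}$. The function $Eq_r$ is nondecreasing, with values in $[0,1]$. Since $a^4=o(a^3)$, the two inequalities \eqref{touch} yield
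\[
q^*-o(1)\le Eq_h\le Eq_{h+a^4}\le q^*+o(1).
\]
We may thus replace $q^*$ by the nearest point of $[0,1]$.

The process $\hat\xi_r$ is a martingale. So $E|\hat\xi_r-\hat\xi_h|^2=o(k)$, and $E|q_r-q_h|\to0$, uniformly for $r\in[h,h+a^4]$. Integrating \eqref{ito} gives
\[
\log Z_{h+a^4}-\log Z_h=\tfrac12ka^4\{q_h+o(1)\}\quad\text{in }L^1 .
\]
By Lemma \ref{var}, the left side has standard deviation $O(n^{3/4})=o(ka^4)$. Therefore $E|q_r-q^*|\to0$, uniformly in $j$ and in $r\in[h,h+a^4]$. Note that $q^*$ is nonrandom and does not depend on $j$.

\emph{Step 4: upper bound.} Put $v^*=v[q^*]$, and replace one type $\tau_j$ by $N_{v^*}$. By Lemma \ref{swap}, Step 3 and the equality case of \eqref{gap}, the objective \eqref{obj} changes by
\[
\Psi_{\tau_*}(q^*)-\Psi_{\tau_j}(q^*)-\mathrm{reward}(\tau_j)+o(1).
\]
This change cannot be positive. For $\tau_j=\tau_*$ it equals $\delta+o(1)$. So, for large $n$, every $\tau_j$ is a normal type $N_{v_j}$. Then \eqref{gap} and compactness give $\max_j|v_j-v^*|\to0$. By \eqref{side} and Lemma \ref{gauss}, the maximum of \eqref{obj} is at most $n\mathcal F+o(n)$. It is also at least $\bar F(\tau_*,2a)-\delta n$. Letting $\delta\to0$ gives $\limsup\bar F(\tau_*,2a)/n\le\mathcal F$.

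Finally let $\sigma\to0$ in \eqref{smooth}. With $I_0(\gamma)=I(s_1;\sqrt\gamma s_1+g\mid T_1)$, we have
\[
I_\sigma(\gamma)=I_0\Big(\frac{(1-\sigma^2)\gamma}{1+\sigma^2\gamma}\Big)+\frac12\log(1+\sigma^2\gamma)\to I_0(\gamma)
\]
uniformly on $[0,\kappa]$, which contains all the minimizers. \qed

\subsection{Proof of Theorem \ref{t3}}

(i) We prove the formula of Theorem \ref{t2} for $I(s;K\mid T)$, with arbitrary finite valued side information. Take $L$ as in the proof of Theorem \ref{t1}, without the shift, and take $A$ as in \eqref{low}. Let $Z_A=\int L_A(Os')\,dP(s'\mid T)$. The difference
\[
I(s;K\mid T)-E\log\{L_A(Os)/Z_A\}
\]
is the mean relative entropy of the true posterior of $s$ from the posterior computed with $L_A$. By the chain rule it lies between $0$ and $E\log\{L(Os)/L_A(Os)\}$. The latter is at most $\epsilon n+o(n)$, by Theorem \ref{t1} and \eqref{low}.

Next we compare the law of $O$ with that of a block model matrix $O'$, given $s$, $T$ and the eigenvalues. The matrices are uniform given $w=Os$ and $w'=O's$ respectively. In block $l$, both vectors have squared norm $n\pi_l\rho_l+o_p(n)$. So there are an orthogonal $Q_1$ commuting with $A$ and a plane rotation $Q_2$, with $Q_2Q_1w=w'$ and $\|Q_2-I\|=o_p(1)$. We may take $O'=Q_2Q_1O$. By \eqref{lip}, the mean of $\log\{L_A(Os)/Z_A\}$ changes by $o(n)$. Theorem \ref{t2} gives its limit, since $n_l/n\to\pi_l$ in probability. Replacing the $\rho_l$ by $\rho$ changes $\Lambda$, and hence $U$, by at most $\epsilon/2$ uniformly. Let $\epsilon\to0$. For disclosed labels, $I(s_1;\sqrt\gamma s_1+g\mid T_1)=(1-\eta)i(\gamma)$.

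(ii) Apply Lemma \ref{calc} with $\xi=s_1$. For $\eta>0$ we have $v(\gamma)\le v(0)=1-\eta<1$, so minimizers satisfy $\gamma=\Gamma(v(\gamma))$. This is \eqref{fp}. The function $\eta\mapsto\min f_\eta$ is concave, and $-i(\gamma_\eta)$ is a supergradient for each minimizer. Since $i$ is strictly increasing, monotonicity follows, and so does uniqueness at every point of differentiability.

(iii) Let $M_n=E(s_1\mid K,T_2,\dots,T_n)$, so that $R_n^*=(1-E|M_n|)/2$. For $b\in(0,1)$, let $T^b$ be a copy of a label that is flipped with probability $(1-b)/2$. Let $\mathsf H$ denote entropy, and let $\mathsf h(t)=\log2-\sum_{l\ge1}t^{2l}/\{2l(2l-1)\}$ be the entropy of a sign with mean $t$. Then
\[
J_n:=I(s_1;T_1^b\mid K,T_2,\dots,T_n)=E\,\mathsf h(bM_n)-\mathsf h(b).
\]
Let $J(\gamma)$ be the same expression with $M_n$ replaced by $\tanh(\gamma+\sqrt\gamma g)$.

Consider side information that gives $s_i$ with probability $\eta'$, gives $T_i^b$ with probability $\alpha$, and gives nothing otherwise. The observer knows which case occurred. Put $\mathcal E_n(\eta',\alpha)=\mathsf H(s\mid K,T)/n$. By the proof of (i),
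\[
\mathcal E_n(\eta',\alpha)\to(1-\eta')\log2-\min_{0\le\gamma\le\kappa}\{f_{\eta'}(\gamma)+\alpha J(\gamma)\}.
\]
Differentiating one coordinate at a time shows that $-\partial_\alpha\mathcal E_n$ equals $J_n$ computed with this side information. That quantity decreases when the side information becomes more informative. Hence, for small $\epsilon>0$,
\[
\frac{\mathcal E_n(\eta,0)-\mathcal E_n(\eta,\epsilon)}\epsilon\le J_n\le\frac{\mathcal E_n(\eta-\epsilon,0)-\mathcal E_n(\eta-\epsilon,\epsilon)}\epsilon .
\]
As $n\to\infty$, each bound converges to a number between the values of $J$ at minimizers of the two problems involved. As $\epsilon\to0$, these minimizers tend to $\gamma_\eta$, by uniqueness. So $J_n\to J(\gamma_\eta)$ for every $b$.

Comparing power series in $b$, every limit law of $|M_n|$ has the same even moments as $|\tanh(\gamma_\eta+\sqrt{\gamma_\eta}g)|$. These moments determine a law on $[0,1]$. Thus $R_n^*$ tends to the Bayes error for $s_1$ given $\sqrt{\gamma_\eta}s_1+g$, which is $\Phi(-\sqrt{\gamma_\eta})$. \qed

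\subsection{Proof of Theorem \ref{t4}}

Let $N=\lfloor\sqrt n\rfloor$ and $\hat\nu_l=|P_ls|^2/n$. Under Haar measure, $\hat\nu$ has the Dirichlet law with parameters $n_l/2$. So $W$ is proportional to the density $\bar W$, relative to Haar measure, that makes $\hat\nu$ uniform on the simplex. Put $\hat\pi_l=(n_l-2)/(n-2N)$. Stirling's formula gives
\[
\log\bar W=\tfrac12(n-2N)\,\KL(\hat\pi\|\hat\nu)+O(N\log n).
\]
For a bounded Lipschitz function $f$, let $f_l$ be its minimum over the eigenvalues in group $l$. By Lemma \ref{rmt}(a) and $\|K\|=O_p(1)$,
\[
\KL(\hat\pi\|\hat\nu)\ge\sum_l\hat\pi_lf_l-\log\sum_l\hat\nu_le^{f_l}\ge\int f\,d\mu-\log\int e^f\,d\nu-o_p(1).
\]
The supremum over $f$ of the limit is $\KL(\mu\|\nu)=2D$. By Fatou's lemma, $E\log\bar W\ge nD-o(n)$. Theorem \ref{t1} then gives $E\log(L/\bar W)=o(n)$. So the mean relative entropy of the law of $s$ given $K$ from the law proportional to $W$ is $o(n)$.

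By the chain rule and permutation symmetry, this relative entropy is $\sum_{j=0}^{n-1}d_j$. Here $d_j$ is the mean relative entropy between the two predictive laws of $s_1$ when $j$ other labels are disclosed. If $\eta$ is uniform on $[0,1]$, the number of disclosed labels is uniform on $\{0,\dots,n-1\}$. Pinsker's inequality now gives
\[
0\le\int_0^1\{R_n(\hat\delta,\eta)-R_n^*(\eta)\}\,d\eta\le\Big(\frac2n\sum_jd_j\Big)^{1/2}\to0 .
\]
The first claim follows from Theorem \ref{t3} and bounded convergence. It implies that
\[
R_n(\hat\delta_\epsilon,\eta)\to\frac1\epsilon\int_{1-\epsilon}^1\Phi(-\sqrt{\gamma_{u\eta}})\,du .
\]
The minimizer is continuous in $\eta$ wherever it is unique, which gives the second claim. \qed

\subsection{Proof of Proposition \ref{jump}}

Here \eqref{mnu} reads $(1+\kappa)m_\nu=m+\kappa/(t_1+1/m)$. The imaginary part of \eqref{mp} gives $y\int t^2|t+1/m|^{-2}dH\le1$ on the upper half plane. By the hypothesis and Fatou's lemma, $|t_1+1/m|$ is bounded away from zero. So $1/(t_1+1/m)$ is the Stieltjes transform of a measure with a bounded density. It follows that
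\[
\rho=\frac{1+\kappa\psi}{1+\kappa},\qquad\int\rho\,d\mu=1,
\]
where $\psi=|1+t_1m|^{-2}$, with $\psi(0)=0$, is bounded and does not depend on $\kappa$.

Since $\mu\{0\}>0$, we have $f_0(0)=D\to\infty$ as $\kappa\to\infty$. On the other hand $f_0(\kappa)\le\log2$. Fix $\kappa_1$ so large that $0$ does not minimize $f_0$ at $\kappa=\kappa_1$.

For $\kappa\le\kappa_1$, the identity $\int(1-\rho)\,d\mu=0$ gives $\Gamma(v)\le C(1-v)$. Since $e(\gamma)=1-\gamma+O(\gamma^2)$, we have $1-v(\gamma)\le C(\eta+\gamma^2)$ for $\gamma\le1$ and $\eta\le1/2$. Also $v(\gamma)<1$ for $\gamma>0$, because the posterior mean of a sign is not linear. By Lemma \ref{calc}, a minimizer $\gamma\le1$ therefore satisfies $\gamma\le C(\eta+\gamma^2)$. So there are $\gamma_0>0$ and $\eta_0\in(0,1)$ with the following two properties, for all $\kappa\le\kappa_1$. First, $f_0$ has no minimizer in $(0,\gamma_0]$. Second, for $\eta\le\eta_0$, $f_\eta$ has no minimizer in $(\gamma_0/2,\gamma_0]$.

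Let $\kappa_c$ be the infimum of those $\kappa\le\kappa_1$ for which $f_0$ has a minimizer above $\gamma_0$. Then $\kappa_c\ge\gamma_0$. By continuity, $f_0$ has a minimizer in $[\gamma_0,\infty)$ at $\kappa_c$. By monotonicity in $\eta$, all minimizers of $f_{\eta_0}$ at $\kappa_c$ are at least $\gamma_0$. For $\kappa$ slightly below $\kappa_c$, all minimizers of $f_{\eta_0}$ therefore exceed $\gamma_0/2$, and hence $\gamma_0$. For the same $\kappa$, the only minimizer of $f_0$ is $0$, so $\gamma_\eta\to0$ as $\eta\downarrow0$. The monotone function $\gamma_\eta$ must jump over $(\gamma_0/2,\gamma_0]$ at some $\eta\in(0,\eta_0]$. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Bakry, D., Gentil, I. and Ledoux, M. (2014). \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer.

Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2023). Fundamental limits in structured principal component analysis and how to reach them. \emph{Proc. Natl. Acad. Sci. USA} 120.

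Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174.

Barbier, J., Macris, N., Maillard, A. and Krzakala, F. (2018). The mutual information in random linear estimation beyond i.i.d. matrices. \emph{IEEE Int. Symp. Inform. Theory}.

Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} 350.

Davis, D., D\'iaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Ann. Statist.} 12.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46.

El Karoui, N. and K\"osters, H. (2011). Geometric sensitivity of random matrix results: consequences for shrinkage estimators of covariance and related statistical methods. arXiv:1105.1404.

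Gamboa, F., Nagel, J. and Rouault, A. (2016). Sum rules via large deviations. \emph{J. Funct. Anal.} 270.

Guo, D., Wu, Y., Shamai, S. and Verd\'u, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. \emph{IEEE Trans. Inform. Theory} 57.

Kabashima, Y. (2008). Inference from correlated patterns: a unified theory for perceptron learning and linear vector channels. \emph{J. Phys. Conf. Ser.} 95.

Lelarge, M. and Miolane, L. (2019). Asymptotic Bayes risk for Gaussian mixture in a semi-supervised setting. arXiv:1907.03792.

Li, Y., Fan, Z., Sen, S. and Wu, Y. (2024). Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. \emph{IEEE Trans. Inform. Theory} 70.

Liptser, R. S. and Shiryaev, A. N. (2001). \emph{Statistics of Random Processes I}, 2nd ed. Springer.

Lolas, P. (2020). Regularization in high-dimensional regression and classification via random matrix theory. arXiv:2003.13723.

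Lu, T., Goodhill, G. J. and Hu, H. (2026). Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122.

Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur. Trans. Telecommun.} 19.

Mourrat, J.-C. (2021). Nonconvex interactions in mean-field spin glass models. \emph{Probab. Math. Phys.} 2.

Opper, M. and Winther, O. (2005). Expectation consistent approximate inference. \emph{J. Mach. Learn. Res.} 6.

Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.

Takeda, K., Uda, S. and Kabashima, Y. (2006). Analysis of CDMA systems that are characterized by eigenvalue spectrum. \emph{Europhys. Lett.} 76.

Wang, C. and Jiang, B. (2018). On the dimension effect of regularized linear discriminant analysis. \emph{Electron. J. Stat.} 12, 2709--2742.

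Zhang, Y. and Mondelli, M. (2024). Matrix denoising with doubly heteroscedastic noise: fundamental limits and optimal spectral methods. \emph{Adv. Neural Inf. Process. Syst.} 37.

\endgroup
\end{document}
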